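\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{An Exact Delay Condition and Optimal Ultimate Bounds for Uncertain Second-Order Systems with Known Input Delay and Unknown State Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tracking is studied for uncertain second-order nonlinear systems with a time-varying input delay and an unknown state delay of unrestricted size and rate. Each known, bounded, Lipschitz, order-preserving input delay is assigned an explicit index $\Gamma$, computed from its values and its running integrals. If the uncertainty is bounded by $D>0$ plus $L$ times a weighted maximum norm of the current and delayed errors, then some causal controller keeps the error bounded for all such plants if and only if $L\Gamma<1$. The infimal ultimate bound is then $\Gamma D/(1-L\Gamma)$, and linear controllers approach it. A local version covers arbitrary nonlinear growth when the input delay is periodic or constant. A second controller tolerates an unknown, arbitrarily fast input delay with a sufficiently small bound $h$. When the uncertainty along the desired trajectory is Lipschitz in time, its ultimate position error is $O(h^3)$, and this order is optimal.
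\end{abstract}

\section{Introduction}

A known input delay in a linear system can be removed by prediction, whether it is constant \cite{Artstein} or time-varying \cite{Krstic}, and predictor feedback tolerates small delay perturbations of arbitrary rate \cite{KK13}. Prediction does not remove the effect of disturbances that act while a command is in transit. This observation underlies peak-to-peak design for constant dead time \cite{Mirkin} and the lower bounds on disturbance gains in \cite{KK15}. For smooth disturbances, the residual error can be reduced by predicting the disturbance as well as the state (cf. \cite{Lechappe,Sanz16,Furtat}).

For nonlinear systems, model-based predictors handle simultaneous state and input delays \cite{BLK,YuLin} and have been combined with extended state observers \cite{Sanz20}. Robust designs for unknown dynamics are available for constant input delays \cite{Sharma} and for uncertain time-varying input delays \cite{Obuz,Roy}. More recent results include prescribed performance control under known, sufficiently small delays \cite{Berger} and stabilization of weakly perturbed integrator chains under large unknown constant delays \cite{ZFW}. These designs rest on sufficient conditions. Exact limits on the uncertainty that feedback can tolerate are known in other settings, such as first-order discrete-time systems \cite{XieGuo}.

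The closest result is that of Kamalapurkar, Fischer, Obuz, and Dixon \cite{KFOD}, who treat unknown second-order dynamics with a known input delay and an unknown state delay. Their Theorem 1 assumes smooth data and bounded, slowly varying delays. Its gain conditions force the input delay bound $h$ to be below $1/24$, however small the uncertainty is. Its ultimate bound is at least $\zeta\sqrt{72h}$, where $\zeta$ bounds the rate of change of the uncertainty along the desired trajectory (see Remark \ref{rem:compare}).

This paper improves that theorem in two ways. First, for a known, Lipschitz, order-preserving input delay and an affine uncertainty bound, the sufficient condition is replaced by a necessary and sufficient one, and the ultimate bound is replaced by its infimum over all causal controllers (Corollary \ref{cor}). The result is exact for each individual delay function, and it extends locally to nonlinear uncertainty bounds when the delay is periodic. No smoothness in time and no bound on the size or rate of the state delay are required. Second, for small $h$, knowledge of the input delay and the restriction on its rate are both removed, and the bound on the position error is reduced from order $\zeta h^{1/2}$ to the optimal order $\zeta h^3$ (Theorem \ref{thm:cubic}). For a known order-preserving delay, the optimal leading coefficient $1/6$ is attained.

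Several ingredients are borrowed. The predictors are those of \cite{Artstein,Krstic}, and the second controller uses disturbance prediction in the spirit of \cite{Lechappe,Sanz16,Furtat}. Delayed terms are treated by small-gain arguments in the supremum norm, as in \cite{Teel,KK13}. Lower bounds obtained from a single delay interval are of the type in \cite{Mirkin,KK15}, and the reuse of an earlier error peak follows the converse small-gain constructions in \cite{DahlehOhta,KhammashPearson}. The new elements are the index $\Gamma$, which couples position and velocity over many delay intervals, a time-varying gain that attains it, and the matching converse.

\section{Dynamic System}

The plant is the one studied in \cite{KFOD}:
\begin{equation}
\ddot x=f(X,t)+g(X_{\tau_s},t)+d(t)+u(\phi(t)),\qquad \phi(t)\triangleq t-\tau_i(t).\label{eq:plant}
\end{equation}
Here $X\triangleq(x,\dot x)\in\mathbb R^{2n}$ is measured, $u\in\mathbb R^n$ is the input, $\tau_i,\tau_s\ge0$ are the input and state delays, and $X_{\tau_s}(t)\triangleq X(t-\tau_s(t))$. The data $(f,g,d,\tau_s)$ are unknown. The initial time is zero and, as in \cite{KFOD}, all signals vanish at earlier times. The Euclidean norm is written $\|\cdot\|$. For an arbitrary fixed time constant $\ell>0$, position and velocity are measured together by
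\[
|(\xi_1,\xi_2)|\triangleq\max\{\|\xi_1\|/\ell,\ \|\xi_2\|\},\qquad \xi_1,\xi_2\in\mathbb R^n .
\]
The first three assumptions are in force throughout.

\begin{assumption}\label{as:ref}
The desired trajectory $x_d$ is of class $C^2$ on $[0,\infty)$, and $X_d\triangleq(x_d,\dot x_d)$ and $\ddot x_d$ are bounded.
\end{assumption}

\begin{assumption}\label{as:plant}
The data are Borel measurable, $d$ is bounded, and $t-\tau_s(t)\to\infty$. For each compact $\mathcal K\subset\mathbb R^{2n}$, the functions $f$ and $g$ are bounded on $\mathcal K\times[0,\infty)$ and Lipschitz there in the first argument, uniformly in $t$. A known nondecreasing, locally Lipschitz function $\rho:[0,\infty)\to(0,\infty)$ satisfies
\begin{equation}
\|f(X_d+\xi,t)+g(X_{d\tau_s}+\xi',t)+d-\ddot x_d\|\le\rho(\max\{|\xi|,|\xi'|\})\label{eq:rho}
\end{equation}
for all $t\ge0$ and $\xi,\xi'\in\mathbb R^{2n}$. The set of all such data is denoted by $\mathcal P_\rho$.
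\end{assumption}

\begin{assumption}\label{as:h}
The input delay is Borel measurable and $0\le\tau_i\le h$, where $h>0$ is known.
\end{assumption}

The next two assumptions are alternative descriptions of what is known about $\tau_i$.

\begin{assumption}\label{as:known}
The input delay is a known Lipschitz function, and it preserves order, i.e., $\phi$ is strictly increasing.
\end{assumption}

\begin{assumption}\label{as:est}
A Borel estimate $\hat\tau(t)\in[0,h]$ is available at time $t$. For a known $\kappa\in[0,1]$, it satisfies $|\hat\tau(\phi(t))-\tau_i(t)|\le\kappa h$ whenever $\phi(t)\ge0$.
\end{assumption}

\begin{rem}\label{rem:info}
Every system admitted in \cite{KFOD} satisfies Assumptions \ref{as:ref}--\ref{as:h} for some $\rho$, and its input delay is Lipschitz and order-preserving. Like other predictors for time-varying delay \cite{Krstic}, the controller based on Assumption \ref{as:known} reads $\tau_i$ up to $h$ time units ahead, whereas the controller in \cite{KFOD} reads only the current value. Assumption \ref{as:est} requires no preview. It holds for every delay with $\hat\tau=h/2$ and $\kappa=1/2$. If the current delay is measured and $|\dot\tau_i|\le\mu<1$, it holds with $\hat\tau=\tau_i$ and $\kappa=\mu$. Under Assumption \ref{as:known}, it holds with $\hat\tau(t)=\phi^{-1}(t)-t$ and $\kappa=0$.
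\end{rem}

\section{Control Objective}

Let $e\triangleq x-x_d$ and $z\triangleq(e,\dot e)$. The aim is to minimize the worst-case value over $\mathcal P_\rho$ of the ultimate error
\[
E\triangleq\limsup_{t\to\infty}|z(t)|,
\]
with $E=\infty$ in the event of finite escape. By (\ref{eq:plant}) and (\ref{eq:rho}), the open-loop error system is
\begin{equation}
\ddot e=w+u(\phi(t)),\qquad \|w\|\le\rho(\max\{|z|,|z_{\tau_s}|\}),\label{eq:open}
\end{equation}
where $w\triangleq f(X,t)+g(X_{\tau_s},t)+d-\ddot x_d$.

For given $x_d$, $\tau_i$, $\rho$, and $X(0)$, a \emph{causal controller} is a rule that assigns an input $u$ to each plant in $\mathcal P_\rho$, with $u\circ\phi$ locally integrable, such that plants whose data agree at all times in $[0,t]$ receive inputs that agree on $[0,t]$. This includes every well-posed deterministic feedback, whether nonlinear, adaptive, or infinite-dimensional, and even feedback that is told the past of $f$, $g$, $d$, and $\tau_s$.

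To avoid peaking, the two controllers below initially track $x_d+x_c$, where $x_c(t)\triangleq\chi_0(t)(e(0)+t\dot e(0))$ and $\chi_0$ is a fixed smooth function equal to one near $t=0$ and to zero for $t\ge1$. If $|z(0)|\le z_0$, then $|(x_c,\dot x_c)|$ and $\|\ddot x_c\|$ are at most $c_0z_0$, where $c_0$ depends only on $\ell$ and $\chi_0$. In the definition and analysis of these two controllers, $e$, $z$, and $w$ are taken relative to $x_d+x_c$. Thus
\begin{equation}
z(0)=0,\qquad\|w\|\le\rho_0(\max\{|z|,|z_{\tau_s}|\}),\qquad\rho_0(R)\triangleq\rho(R+c_0z_0)+c_0z_0.\label{eq:start}
\end{equation}
The value of $E$ is unchanged, and the sharper bound in (\ref{eq:open}) still holds for all large $t$.

\subsection{Known Input Delay}

Under Assumption \ref{as:known}, the first command arrives at $T_0\triangleq\phi^{-1}(0)$. For $T_0\le s\le t$ and $T\ge T_0$, define
\begin{equation}
J(s,t)\triangleq\max\left\{\tau_i(s),\ \frac{\frac12\tau_i^2(s)+2\int_s^t\tau_i(\theta)\,d\theta}{\ell+t-s}\right\},\qquad
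\Gamma_T\triangleq\sup_{T\le s\le t}J(s,t).\label{eq:J}
\end{equation}
The numbers $\Gamma_T$ are nonincreasing in $T$ and do not exceed $\max\{2h,h^2/(2\ell)\}$. The \emph{delay index} is
\[
\Gamma\triangleq\lim_{T\to\infty}\Gamma_T .
\]
If $\tau_i$ is periodic, a case that includes constant delays, then $\Gamma_T=\Gamma$ for all $T$.

Let $a(t)\triangleq u(\phi(t))$ be the applied input. For $t\ge T_0$, the predicted errors are
\[
p(t)\triangleq e(\phi(t))+\tau_i(t)\dot e(\phi(t))+\int_{\phi(t)}^t(t-\theta)a(\theta)\,d\theta,\qquad
q(t)\triangleq\dot e(\phi(t))+\int_{\phi(t)}^ta(\theta)\,d\theta .
\]
Taylor's formula and (\ref{eq:open}) give
\begin{equation}
e=p+\int_{\phi(t)}^t(t-\theta)w(\theta)\,d\theta,\qquad\dot e=q+\int_{\phi(t)}^tw(\theta)\,d\theta.\label{eq:taylor}
\end{equation}
Since $\phi$ is monotone and Lipschitz, differentiation of (\ref{eq:taylor}) yields, almost everywhere (a.e.),
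\begin{equation}
\dot p=q+\tau_i\dot\phi\,w(\phi),\qquad\dot q=a+\dot\phi\,w(\phi).\label{eq:pq}
\end{equation}

Select $T\ge T_0$ and $\gamma>\Gamma_T$, and let $\eta\triangleq(\gamma-\Gamma_T)/3$. For $t\ge T$, define\footnote{The function $Y$ has the form of the workload of a queue \cite{Reich}. It records the position error that accumulates when the permitted velocity error is too small to remove it.}
\begin{equation}
Y(t)\triangleq\max_{T\le s\le t}\left\{\frac{\tau_i^2(s)}2+\int_s^t(2\tau_i(\theta)-\Gamma_T)\,d\theta\right\},\qquad
P\triangleq Y-\frac{\tau_i^2}2+3\ell\eta,\qquad
\lambda\triangleq\frac{\Gamma_T-\tau_i+2\eta}{P},\label{eq:gain}
\end{equation}
and set $\lambda=\lambda(T)$ on $[T_0,T]$. By (\ref{eq:J}), $\tau_i\le\Gamma_T$ and $\tau_i^2/2\le Y\le\ell\Gamma_T$ on $[T,\infty)$. The function $Y-\int_T^t(2\tau_i-\Gamma_T)\,d\theta$ is the running maximum of a Lipschitz function. Hence $Y$ is Lipschitz and $\dot Y\ge2\tau_i-\Gamma_T$ a.e. It follows that $\lambda$ is positive, bounded, and Lipschitz, and that on $[T,\infty)$
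\begin{equation}
3\ell\eta\le P\le\ell\gamma-\frac{\tau_i^2}2,\qquad\dot P\ge\tau_i\dot\phi-\lambda P+2\eta\quad\text{a.e.}\label{eq:P}
\end{equation}

With the auxiliary error $r\triangleq q+\lambda p$, the controller is
\begin{equation}
u(t)=-k\,r(\phi^{-1}(t)),\qquad t\ge0,\label{eq:u1}
\end{equation}
where $\beta\triangleq\eta/(\ell\gamma)$ and the constant $k$ satisfies
\begin{equation}
k\ge\beta+\operatorname*{ess\,sup}_{t\ge T}\left\{\lambda+\frac{|\dot\lambda-\lambda^2|P+(1+\lambda\tau_i)\dot\phi}{\eta}\right\}.\label{eq:k}
\end{equation}
The law (\ref{eq:u1}) is linear and causal, since $r(\phi^{-1}(t))$ is computed from $z(t)$ and the inputs issued on $[\phi(t),t]$.\footnote{Both closed loops in this paper are Volterra equations with locally Lipschitz nonlinearities, so the contraction principle gives unique maximal solutions. The controller equations are linear with bounded kernels, so a solution continues as long as $z$ stays bounded.} Substituting $a=-kr$ into (\ref{eq:pq}) gives the closed-loop error system
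\begin{equation}
\dot p=-\lambda p+r+\tau_i\dot\phi\,w(\phi),\qquad
\dot r=-(k-\lambda)r+(\dot\lambda-\lambda^2)p+(1+\lambda\tau_i)\dot\phi\,w(\phi).\label{eq:closed1}
\end{equation}

\subsection{Unknown or Estimated Input Delay}

Under Assumption \ref{as:est}, an auxiliary input $v$ is designed for the constant delay $h$ and is then buffered according to $\hat\tau$. For a constant $m>0$, let $\alpha\triangleq m/h$ and
\[
\bar p\triangleq e+h\dot e+\int_{t-h}^t(t-\theta)v(\theta)\,d\theta,\qquad
\bar q\triangleq\dot e+\int_{t-h}^tv(\theta)\,d\theta,\qquad
b=\alpha\bar q-\alpha\int_0^t(v+b)\,d\theta .
\]
With $y_1\triangleq\bar p+h^2b/2$ and $y_2\triangleq\bar q+hb+\alpha y_1$, the controller is
\begin{equation}
v=-b-2\alpha y_2+\alpha^2y_1,\qquad u(t)=v(t-h+\hat\tau(t)).\label{eq:u2}
\end{equation}
Let $\hat w\triangleq w+u(\phi(t))-v(t-h)$ and $\tilde w\triangleq\hat w-b$. Then $\ddot e=\hat w+v(t-h)$, so that $\dot{\bar p}=\bar q+h\hat w$, $\dot{\bar q}=v+\hat w$, and $\dot b=\alpha\tilde w$. The closed-loop error system is therefore
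\begin{align}
\dot y_1&=-\alpha y_1+y_2+\alpha^{-1}(m+m^2/2)\tilde w,\nonumber\\
\dot y_2&=-\alpha y_2+(1+2m+m^2/2)\tilde w,\label{eq:closed2}\\
\dot v&=3\alpha^2y_2-\alpha^3y_1-\alpha(3+3m+m^2/2)\tilde w.\nonumber
\end{align}
Its analysis uses the constants
\begin{gather*}
K_0\triangleq\frac32+\frac3m+\frac1{m^2},\qquad K_1\triangleq6+\frac2m+\frac{3m}2,\\
K\triangleq\max\{h^2K_0/\ell,\ hK_1\},\qquad\Lambda\triangleq2\kappa m(7+12m+3m^2).
\end{gather*}

The uncertainty along the desired trajectory is
\[
S\triangleq f(X_d,t)+g(X_{d\tau_s},t)+d-\ddot x_d .
\]
Let $\zeta,\zeta_0\ge0$ be any constants such that $\limsup_{t\to\infty}\|S-\bar S\|\le\zeta_0$ for some function $\bar S$ that is $\zeta$-Lipschitz for large $t$. The choice $\zeta=0$, $\zeta_0=\rho(0)$ is always possible. Under the assumptions of \cite{KFOD}, one may take $\zeta_0=0$ and let $\zeta$ be the constant $\zeta_{N_{d1}}$ of that paper. Finally, let $L_R$ bound the sum of the Lipschitz constants of $f$ and $g$, with respect to $|\cdot|$, on the ball of radius $R+\sup|X_d|$.

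\section{Stability Analysis}

\begin{thm}\label{thm:suff}
Let Assumptions \ref{as:ref}--\ref{as:known} hold, and let $\gamma>\Gamma_T$. Suppose that either
\begin{enumerate}
\item[(a)] $T=T_0$ and $\gamma\rho_0(R)<R$ for some $R>0$, or
\item[(b)] $\rho$ is the affine function $\rho(R)=D+LR$ and $\gamma L<1$, with $T\ge T_0$ and the initial error arbitrary.
\end{enumerate}
Then, for every plant in $\mathcal P_\rho$, the controller (\ref{eq:u1}), (\ref{eq:k}) keeps $z$ and $u$ bounded and ensures $E\le\gamma\rho(E)$. In case (a), $E<R$. In case (b), $E\le\gamma D/(1-\gamma L)$.
\end{thm}

\begin{IEEEproof}
For $t\ge T$, consider the locally Lipschitz function
\[
V\triangleq\max\left\{\frac{\|p\|}{P},\ \frac{\|r\|}{\eta}\right\}.
\]
At almost every time, $\dot V$ equals the derivative of an entry that attains the maximum. Suppose that $V>\|w(\phi)\|$ at such a time. If $V=\|p\|/P$, then (\ref{eq:closed1}) and (\ref{eq:P}) give
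\[
P\dot V\le(-\lambda P+\eta+\tau_i\dot\phi-\dot P)V\le-\eta V\le-\beta PV .
\]
If $V=\|r\|/\eta$, then (\ref{eq:closed1}) and (\ref{eq:k}) give
\[
\eta\dot V\le\left(-(k-\lambda)\eta+|\dot\lambda-\lambda^2|P+(1+\lambda\tau_i)\dot\phi\right)V\le-\beta\eta V .
\]
In both cases $\dot V\le-\beta V$. Hence, for $T\le s\le t$,
\[
V(t)\le W(s,t)\triangleq\max\Big\{V(s)\exp(-\beta(t-s)),\ \sup_{[\phi(s),t]}\|w\|\Big\}.
\]
Using (\ref{eq:taylor}), (\ref{eq:gain}), (\ref{eq:P}), and $q=r-\lambda p$,
\[
\|e(t)\|\le(P+\tau_i^2/2)W\le\ell\gamma W,\qquad\|\dot e(t)\|\le(\eta+\lambda P+\tau_i)W=\gamma W .
\]
That is,
\begin{equation}
|z(t)|\le\gamma W(s,t),\qquad T\le s\le t.\label{eq:iss}
\end{equation}

In case (a), (\ref{eq:start}) gives $V(T_0)=0$. No input acts before $T_0$, and $T_0=\tau_i(T_0)$ satisfies $T_0\le\Gamma_{T_0}$ and $T_0^2/2\le\ell\Gamma_{T_0}$. Integrating (\ref{eq:open}) on $[0,T_0]$ and using (\ref{eq:iss}) afterwards shows that $|z(t)|\le\gamma\sup_{[0,t]}\|w\|$ for all $t$ in the interval of existence. At a first time with $|z|=R$, this would give $R\le\gamma\rho_0(R)$, a contradiction.

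In case (b), the closed loop has linear growth, so its solution exists on $[0,T]$. Since $\rho_0$ is affine with slope $L$, there is an $R$ such that $\gamma\rho_0(R)<R$, $\gamma V(T)<R$, and $|z|<R$ on $[0,T]$. A first time with $|z|=R$ would contradict (\ref{eq:iss}) with $s=T$.

In both cases the solution is global and $|z|<R$. Thus $w$ and $V$ are bounded, and so is $u$, because $\|r\|\le\eta V$. Given $\varepsilon>0$, the condition $t-\tau_s(t)\to\infty$ implies $\|w\|\le\rho(E+\varepsilon)$ for all large $t$. Taking $s$ large in (\ref{eq:iss}), and letting $t\to\infty$ and then $\varepsilon\to0$, gives $E\le\gamma\rho(E)$. In case (a), $E\le\gamma\rho(R)<R$. In case (b), the inequality is solved for $E$.
\end{IEEEproof}

The converse is stated in terms of
\[
R_*\triangleq\inf\{R\ge0:\ \Gamma\rho(R)\le R\},\qquad\inf\emptyset\triangleq\infty .
\]
Its first part uses a state delay that may be discontinuous and unbounded. Its second part shows that, for periodic input delays and bounded inputs, the same obstruction occurs among the plants admitted in \cite{KFOD}.

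\begin{thm}\label{thm:nec}
Let Assumptions \ref{as:ref}--\ref{as:known} hold, and fix any initial state and any causal controller.
\begin{enumerate}
\item[(a)] Some plant in $\mathcal P_\rho$ has $E\ge R_*$.
\item[(b)] Suppose also that $\tau_i$ is periodic, that $x_d$ has a bounded continuous third derivative, and that the controller obeys $\|u\|\le U$ for some finite $U$. For every $R<R_*$, some plant in $\mathcal P_\rho$ has $E\ge R$ and the following regularity: $f=0$; $g$ and its first and second partial derivatives are bounded; $d$, $\dot d$, and $\tau_s$ are bounded; and $\sup|\dot\tau_s|<1$. These bounds may depend on $R$ and $U$, but not otherwise on the controller.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
If $\Gamma=0$, then $R_*=0$ and there is nothing to prove, so let $\Gamma>0$. All plants below have $f=0$ and $d=\ddot x_d$, so that $w=g(X_{\tau_s},t)$. Fix a unit vector $\nu\in\mathbb R^n$.

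\emph{Step 1: Forcing one peak.} Let $T_0<s\le t$ and $0<\gamma<J(s,t)$. Choose $\varepsilon\in(0,1)$ with
\begin{equation}
(2+h/\ell)\varepsilon<J(s,t)-\gamma,\label{eq:eps}
\end{equation}
and a smooth nondecreasing function $\chi$ equal to zero on $(-\infty,0]$ and to one on $[\varepsilon,\infty)$. For $\theta\in[s,t]$, define
\begin{align*}
\sigma_*(\cdot)&\triangleq\chi(\cdot-\phi(s))\,\big(1-\chi(\cdot-t)\big),\\
\sigma_\theta(\cdot)&\triangleq\big(\chi(\cdot-\phi(s))-2\chi(\cdot-\phi(\theta))\big)\big(1-\chi(\cdot-t)\big).
\end{align*}
Let $\Sigma$ consist of these functions and their negatives. Since $\phi(\theta)\ge\phi(s)$, its members take values in $[-1,1]$ and are supported in the window $I\triangleq[\phi(s),t+1]$.

Suppose that a trial plant in $\mathcal P_\rho$ is given for each $\sigma\in\Sigma$, with two properties. First, the data of two trial plants agree up to any time up to which their functions $\sigma$ agree. Second, for a common constant $W>0$, each closed-loop solution satisfies $w=W\sigma\nu$ on $I$. The claim is that
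\begin{equation}
|z|>\gamma W\quad\text{at some time in }[s,t],\text{ for some }\sigma\in\Sigma.\label{eq:peak}
\end{equation}

Assume the contrary, and write $y[\sigma]\triangleq\nu^Te$ for the trial plant $\sigma$. The functions $\pm\sigma_*$ agree up to $\phi(s)$. By causality and the monotonicity of $\phi$, their applied inputs agree up to $s$. Therefore
\[
y[\sigma_*](s)-y[-\sigma_*](s)=2W\int_0^{\tau_i(s)}(\tau_i(s)-\theta)\chi(\theta)\,d\theta\ge W\big(\tau_i^2(s)-2\varepsilon h\big).
\]
After replacing $(\nu,\sigma)$ by $(-\nu,-\sigma)$ if necessary,
\begin{equation}
y[\sigma_*](s)\ge W\big(\tau_i^2(s)/2-\varepsilon h\big).\label{eq:pos}
\end{equation}
Likewise, $\sigma_*$ and $\sigma_\theta$ agree up to $\phi(\theta)$, so their applied inputs agree up to $\theta$, and
\begin{equation}
\dot y[\sigma_*](\theta)-\dot y[\sigma_\theta](\theta)=2W\int_0^{\tau_i(\theta)}\chi(\theta')\,d\theta'\ge2W(\tau_i(\theta)-\varepsilon).\label{eq:vel}
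\end{equation}
Both velocities in (\ref{eq:vel}) have magnitude at most $\gamma W$. Hence $\gamma\ge\tau_i(s)-\varepsilon$, and
\[
\dot y[\sigma_*](\theta)\ge W(2\tau_i(\theta)-2\varepsilon-\gamma)\qquad\text{for all }\theta\in[s,t].
\]
Integrating this inequality and using (\ref{eq:pos}) and $y[\sigma_*](t)\le\ell\gamma W$ gives
\[
\gamma(\ell+t-s)\ge\frac{\tau_i^2(s)}2+2\int_s^t\tau_i(\theta)\,d\theta-\varepsilon h-2\varepsilon(t-s).
\]
Thus $\gamma\ge J(s,t)-(2+h/\ell)\varepsilon$. This contradicts (\ref{eq:eps}) and proves (\ref{eq:peak}).

\emph{Step 2: Proof of (a).} Let $0<\gamma_1<\gamma_2<\cdots$ tend to $\Gamma$. By the definition of $\Gamma$, there are pairs $(s_j,t_j)$ with $J(s_j,t_j)>\gamma_j$ whose windows $I_j$ are disjoint, increasing, and contained in $(0,\infty)$. Set $R_0\triangleq0$ and $R_j\triangleq\gamma_j\rho(R_{j-1})$. This sequence is nondecreasing by induction. Its limit is infinite or is a fixed point of $\Gamma\rho$, so it is at least $R_*$.

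A plant and times $\theta_j$ with $|z(\theta_j)|\ge R_j$ are now constructed recursively, starting from $\theta_0=0$. Outside the windows, let $g=0$ and $\tau_s=0$. For $t\in I_j$, let
\begin{equation}
\tau_s(t)=t-\theta_{j-1},\qquad g(\xi,t)=\sigma(t)\min\big\{\rho(|\xi-X_d(\theta_{j-1})|),\ \rho(R_{j-1})\big\}\nu,\label{eq:bad}
\end{equation}
where $\sigma$ belongs to the family $\Sigma$ for $(s_j,t_j,\gamma_j)$. The trial plants at stage $j$ keep the earlier choices, use (\ref{eq:bad}) on $I_j$, and have $g=0$ and $\tau_s=0$ afterwards. They belong to $\mathcal P_\rho$. By causality, they all satisfy $|z(\theta_{j-1})|\ge R_{j-1}$, so $w=\rho(R_{j-1})\sigma\nu$ on $I_j$. Step 1 supplies a choice of $\sigma$ and a time $\theta_j\in[s_j,t_j]$ with $|z(\theta_j)|>R_j$.

The plant that uses all of these choices belongs to $\mathcal P_\rho$, because $\rho$ is locally Lipschitz and $\theta_j\to\infty$. By causality, its solution agrees with that of the $j$th chosen trial plant up to the end of $I_j$. Hence $E\ge\lim_jR_j\ge R_*$.

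\emph{Step 3: Proof of (b).} It suffices to consider $R>0$. Since $\Gamma\rho(R')>R'$ on the compact interval $[0,R]$, there are $\gamma\in(0,\Gamma)$ and $\delta>0$ with $\gamma\rho(R')\ge R'+3\delta$ on $[0,R]$. Now set $R_j\triangleq\min\{j\delta,R\}$. Fix one pair with $J(s,t)>\gamma$, and let $M\ge1$ be the length of its window $I_1$. Let $N\ge12M$ be a period of $\tau_i$. Translation by $(j-1)N$ defines the window $I_j$ and its family $\Sigma$.

Let $\Phi_0\equiv1$. For $j\ge1$, let $\Phi_j:\mathbb R^{2n}\to[0,1]$ be smooth, equal to zero for $|\xi|\le R_j$, and equal to one for $|\xi|\ge R_j+\delta$. Only finitely many different cutoffs are needed. Put $g=0$ outside the windows and
\[
g(\xi,t)=\rho(R_{j-1})\,\sigma(t)\,\Phi_{j-1}\big(\xi-X_d(t-\tau_s(t))\big)\,\nu,\qquad t\in I_j .
\]
Then (\ref{eq:rho}) holds and $\|\ddot e\|\le U+\rho(R)$. While $|z|\le R+2\delta$, the rate of change of $|z|$ is at most
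\[
A\triangleq\max\{U+\rho(R),\ (R+2\delta)/\ell\}.
\]
Let $\Delta\triangleq\min\{1/2,\delta/A\}$. If $w=\rho(R_{j-1})\sigma\nu$ on $I_j$, as is the case for $j=1$, then Step 1 supplies $\sigma$ and $\theta_j$ with $|z(\theta_j)|>R_{j-1}+3\delta\ge R_j+2\delta$. Consequently,
\[
|z|\ge R_j+\delta\quad\text{on }[\theta_j,\theta_j+\Delta]\subset I_j .
\]
Define $\tau_s$ on $I_{j+1}$ so that $t-\tau_s(t)$ increases affinely from $\theta_j$ to $\theta_j+\Delta$. Then $w=\rho(R_j)\sigma\nu$ on $I_{j+1}$, and the recursion continues as in Step 2. The resulting plant has $E\ge R$.

It remains to complete the definition of $\tau_s$. Put $\tau_s=N$ up to the end of $I_1$. On each later window, $|\tau_s-N|\le M$ and $\dot\tau_s=1-\Delta/M\in[1/2,1)$. Each gap between windows has length at least $11M$. Across a gap, use a constant slope in $[-1/2,1/2]$, joined smoothly and monotonically to the two end slopes over unit intervals. The middle part can change $\tau_s$ by $4.5M$ in either direction, whereas at most $2M+2$ is required, so a suitable slope exists. This arc is fixed once $\theta_j$ has been chosen and does not affect the solution up to the end of $I_j$. The completed delay is positive and bounded, satisfies $|\dot\tau_s|\le1-\Delta/M$, and has a bounded second derivative. The regularity of $g$ and $d$ now follows from that of $\chi$, $\Phi_j$, and $x_d$.
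\end{IEEEproof}

\begin{cor}\label{cor}
Let Assumptions \ref{as:ref}--\ref{as:known} hold.
\begin{enumerate}
\item[(a)] Let $\rho(R)=D+LR$ with $D>0$ and $L\ge0$, and fix any initial state. A causal controller that keeps $z$ bounded for every plant in $\mathcal P_\rho$ exists if and only if $L\Gamma<1$. In that case,
\[
\inf_{\text{causal controllers}}\ \sup_{\mathcal P_\rho}E=\frac{\Gamma D}{1-L\Gamma},
\]
and the linear controllers (\ref{eq:u1}) approach the infimum.
\item[(b)] Let $\tau_i$ be periodic and $\rho$ arbitrary. Every $R$ with $\Gamma\rho(R)<R$ can be guaranteed as an ultimate bound on $\mathcal P_\rho$ for all sufficiently small initial errors. No $R<R_*$ can be guaranteed, even from zero initial error.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
In (a), $R_*=\Gamma D/(1-L\Gamma)$ if $L\Gamma<1$, and $R_*=\infty$ otherwise. Theorem \ref{thm:nec}(a) gives necessity and the lower bound. Theorem \ref{thm:suff}(b), with $T\to\infty$ and $\gamma\to\Gamma$, gives sufficiency and the upper bound. In (b), $\Gamma_{T_0}=\Gamma$, so the condition of Theorem \ref{thm:suff}(a) holds when $\gamma-\Gamma$ and $z_0$ are small. The last statement is Theorem \ref{thm:nec}(a).
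\end{IEEEproof}

\begin{rem}
The two bounds in Corollary \ref{cor}(b) meet whenever the graph of $\Gamma\rho$ crosses the diagonal at $R_*$. For the constant delay $h$, (\ref{eq:J}) gives $\Gamma=\max\{2h,h^2/(2\ell)\}$, so for $L>0$ the exact condition in Corollary \ref{cor}(a) is
\[
h<\min\big\{1/(2L),\ \sqrt{2\ell/L}\big\}.
\]
For a time-varying delay, the peak value does not determine the answer. Let $\tau_i=h\sin^2\omega t$ with $0<h\omega\le1$ and $\ell\ge h/2+1/\omega$. Then $2\int_s^t\tau_i\,d\theta\le h(t-s)+h/\omega$, and hence $\Gamma=h$. Buffering this delay to its maximum would raise the index to $2h$ and halve the tolerable $L$.
\end{rem}

The preceding results use only the size of the uncertainty. The next one also uses its rate of change, and it does not require the input delay to be known.

\begin{thm}\label{thm:cubic}
Let Assumptions \ref{as:ref}--\ref{as:h} and \ref{as:est} hold.
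\begin{enumerate}
\item[(a)] If, for some $R>0$,
\begin{equation}
h\le\ell,\qquad\Lambda+4L_RK\le\tfrac12,\qquad4K\rho_0(R)<R,\label{eq:cond}
\end{equation}
then the controller (\ref{eq:u2}) keeps $z$ and $u$ bounded and ensures
\begin{align}
\limsup_{t\to\infty}\|e\|&\le\left(\frac16+\frac{2K_0}m\right)\zeta h^3+4K_0\zeta_0h^2,\label{eq:ebound}\\
\limsup_{t\to\infty}\|\dot e\|&\le\left(\frac12+\frac{2K_1}m\right)\zeta h^2+4K_1\zeta_0h.\label{eq:vbound}
\end{align}
\item[(b)] For every initial error bound $z_0$, there are $h_0,C>0$, depending only on $\rho_0(1)$, $L_1$, and $\ell$, with the following property. For all $h\le h_0$ and $\kappa\in[0,1]$, a choice of $m$ that does not depend on $\zeta$ or $\zeta_0$ satisfies (\ref{eq:cond}) and yields
\begin{equation}
\limsup_{t\to\infty}\|e\|\le\left(\tfrac16+C(h+\kappa^{1/3})\right)\zeta h^3+C\zeta_0h^2.\label{eq:sharp}
\end{equation}
\item[(c)] Let $\tau_i\equiv h$ and $\zeta h\le\rho(0)$. For every causal controller, some plant in $\mathcal P_\rho$ with $f=g=0$, $S$ smooth, and $\|\dot S\|\le\zeta$ has $\limsup_{t\to\infty}\|e\|\ge\zeta h^3/6$.
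\end{enumerate}
\end{thm}

\begin{IEEEproof}
(a) By (\ref{eq:start}), the signals $z$, $b$, $y_1$, $y_2$, and $v$ vanish at $t=0$. Their extensions by zero are therefore continuous, and (\ref{eq:closed2}) also holds at negative times. If $\|\tilde w\|\le B$ on $[0,t]$, then variation of constants in (\ref{eq:closed2}) gives, a.e. on that interval,
\begin{equation}
\alpha\|y_2\|\le(1+2m+m^2/2)B,\qquad\alpha^2\|y_1\|\le(1+3m+m^2)B,\qquad\|\dot v\|\le\alpha(7+12m+3m^2)B.\label{eq:filter}
\end{equation}
For $\phi(t)\ge0$, the applied input is $v\big(t-h+\hat\tau(\phi(t))-\tau_i(t)\big)$. For $\phi(t)<0$, both the applied input and $v(t-h)$ are zero. Assumption \ref{as:est} therefore implies
\begin{equation}
\|\hat w(t)-w(t)\|\le\kappa h\operatorname*{ess\,sup}_{[t-2h,t]}\|\dot v\|\le\Lambda B/2.\label{eq:mismatch}
\end{equation}
The $(y_1,y_2)$ system is exponentially stable, so (\ref{eq:filter}) and (\ref{eq:mismatch}) also hold for the upper limits as $t\to\infty$ when $B$ bounds only $\limsup\|\tilde w\|$. Taylor's formula gives, for $t\ge-h$,
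\begin{align}
e(t+h)&=y_1(t)+\int_0^h(h-s)\big(\hat w(t+s)-b(t)\big)\,ds,\nonumber\\
\dot e(t+h)&=y_2(t)-\alpha y_1(t)+\int_0^h\big(\hat w(t+s)-b(t)\big)\,ds.\label{eq:future}
\end{align}

To prove boundedness, let $A\triangleq\sup_{[0,t]}\|\hat w\|$. Since $\dot b=\alpha(\hat w-b)$, the bound $\|b\|\le A$ holds on $[0,t]$, and one may take $B=2A$. Then (\ref{eq:mismatch}) and $\Lambda\le1/2$ give $A\le2\sup_{[0,t]}\|w\|$. Using (\ref{eq:filter}) and evaluating (\ref{eq:future}) at $t-h$,
\[
|z(t)|\le2KA\le4K\sup_{[0,t]}\|w\| .
\]
A first time with $|z|=R$ would contradict the last condition in (\ref{eq:cond}). Hence the solution is global, $|z|<R$, and all signals are bounded.

For the ultimate bound, let
\[
B\triangleq\frac{\zeta h}m+2\limsup_{t\to\infty}\|\hat w-\bar S\|,
\]
which is finite. For large $t$,
\[
\frac d{dt}(\bar S-b)=-\alpha(\bar S-b)+\dot{\bar S}-\alpha(\hat w-\bar S),
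\]
so $\limsup\|\bar S-b\|\le\zeta h/m+\limsup\|\hat w-\bar S\|$. Consequently,
\[
\|\hat w(t+s)-b(t)\|\le\zeta s+B+o(1)\qquad(t\to\infty)
\]
uniformly in $s\in[0,h]$. In particular, $\limsup\|\tilde w\|\le B$. Now (\ref{eq:filter}) and (\ref{eq:future}) give
\begin{equation}
\limsup\|e\|\le\frac{\zeta h^3}6+K_0h^2B,\qquad\limsup\|\dot e\|\le\frac{\zeta h^2}2+K_1hB.\label{eq:B}
\end{equation}
Since $h\le\ell$, $K\ge3mh/2$, and $B\ge\zeta h/m$, these inequalities imply $E\le2KB$. Decompose $\hat w-\bar S$ as $(\hat w-w)+(w-S)+(S-\bar S)$. By (\ref{eq:mismatch}), the bound $\limsup\|w-S\|\le L_RE$, and (\ref{eq:cond}),
\[
B\le\frac{\zeta h}m+\Lambda B+2L_RE+2\zeta_0\le\frac{\zeta h}m+2\zeta_0+\frac B2 .
\]
Thus $B\le2\zeta h/m+4\zeta_0$. Substitution into (\ref{eq:B}) proves (\ref{eq:ebound}) and (\ref{eq:vbound}).

(b) Take $R=1$, $h\le\min\{1,\ell\}$, and $m=c/\max\{h,\kappa^{1/3}\}$, where $c>0$. Then $c\le m\le c/h$, and
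\[
\Lambda\le2(7c+12c^2+3c^3),\qquad K_0\le\frac32+\frac3c+\frac1{c^2},\qquad hK_1\le6h+\frac{2h}c+\frac{3c}2 .
\]
Choosing first $c$ and then $h_0$ sufficiently small ensures (\ref{eq:cond}). Since $1/m\le(h+\kappa^{1/3})/c$, the bound (\ref{eq:sharp}) follows from (\ref{eq:ebound}).

(c) Let $\psi_j$ be smooth functions supported in $[0,2h]$, with $|\dot\psi_j|\le1$, that converge uniformly on $[0,2h]$ to $\min\{s,2h-s\}$. For a unit vector $\nu$ and $t_j\triangleq4jh$, take $f=g=0$, $\tau_s=0$, and
\[
d(t)=\ddot x_d(t)+\zeta\nu\sum_{j\ge1}\epsilon_j\psi_j(t-t_j),\qquad\epsilon_j\in\{-1,1\}.
\]
This plant and its truncations to finitely many terms belong to $\mathcal P_\rho$, because $|\psi_j|\le h$. Once $\epsilon_1,\dots,\epsilon_{j-1}$ are fixed, the applied input up to $t_j+h$ does not depend on the remaining signs. The two choices of $\epsilon_j$ therefore give values of $\nu^Te(t_j+h)$ that differ by $2\zeta\int_0^h(h-s)\psi_j(s)\,ds$, which tends to $\zeta h^3/3$. Choosing each sign in turn to maximize $\|e(t_j+h)\|$ proves the claim.
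\end{IEEEproof}

\begin{rem}\label{rem:compare}
In the notation of \cite{KFOD}, with $h=\varphi_{i_1}$, Theorem 1 of that paper requires
\[
h<\frac{k_s}{6(\omega+1)(k_s+1)^2}\le\min\left\{\frac1{24},\ \frac1{6k_s}\right\},
\]
and its constant $\delta$ is at most $1/4$. Its ultimate bound $\zeta\sqrt{3/(k_s\delta)}$ is therefore at least $\zeta\sqrt{72h}$. For the same plants and sufficiently small $h$, Theorem \ref{thm:cubic} with $\hat\tau=h/2$ gives ultimate errors $\|e\|=O(\zeta h^3)$ and $\|\dot e\|=O(\zeta h^2)$ without measuring the delay. The vector estimated in \cite{KFOD} also contains terms built from $\ddot e$ and from integrals of $\dot u$. For this choice of $\hat\tau$, the parameter $m$ is independent of small $h$, so (\ref{eq:filter}) and the identity $\ddot e(t+h)=\hat w(t+h)+v(t)$ give $\|\dot u\|=O(\zeta)$ and $\|\ddot e\|=O(\zeta h)$ ultimately. Those terms are thus $O(\zeta h)$. The constants in (\ref{eq:cond}) have not been optimized, and the range of delays they admit is not claimed to be maximal.
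\end{rem}

\section{Conclusion}

For uncertain second-order systems with an unknown state delay and a known, bounded, Lipschitz, order-preserving input delay, robust tracking is governed by one explicit index of the input delay. Under an affine uncertainty bound in a weighted maximum norm, this index gives the exact solvability condition and the optimal ultimate error among all causal controllers. When the input delay is unknown but small, and the uncertainty along the desired trajectory is Lipschitz in time, the optimal position error is cubic in the delay bound. The exact solvability condition for an unknown input delay is not determined here, nor is the improvement that separate bounds on $f$ and $g$ might allow.

\end{document}
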